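\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On Random Rotations and the Uncomputability of Optimal Precoding in Parallel MIMO Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the largest rate that linear precoding over arbitrarily many uses of a real parallel Gaussian channel can achieve with i.i.d.\ symbols from a finite constellation. We construct symmetric constellations whose rate is governed, uniformly in the block length, by a potential summed over the entries of the Gaussian MMSE matrix. The potential can be prescribed approximately on a grid. Two consequences follow. On every parallel channel whose gains are positive and not all equal, there is a symmetric constellation for which a structured rotation exceeds the average rate of a Haar rotation of every size. On the channel with gains $(2,1,1)$, no algorithm computes the optimal rate from the constellation to a requested accuracy. This holds for orthogonal precoders and for square precoders under a total power constraint, and it uses an undecidability theorem of Bowen, Chapman, Lubotzky and Vidick.
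\end{abstract}

\section{Introduction}

The I-MMSE relationships \cite{GSV,PV} express the mutual information of a Gaussian channel through the error of the optimal estimator, whatever the input. For the parallel channel
\begin{equation}\label{eq:model}
\m Y=\m H\m P\m X+\m N ,
\end{equation}
with $\m H$ diagonal and $\m N$ standard Gaussian, Bustin, Payar\'o, Palomar and Shamai \cite{BPPS} used them to compare an arbitrary input with a Gaussian one. They proved that each eigenvalue of the difference of the two MMSE matrices crosses zero at most once as the gains increase. The substance of their result is that the components of the channel input may be dependent.

The usual source of such dependence is a precoder $\m P$ applied to i.i.d.\ symbols $\m X$, and designing $\m P$ has been a main use of the I-MMSE relationships. Among diagonal precoders the optimum is mercury/waterfilling \cite{LTV}. Non-diagonal precoders can do better even though the channel is diagonal \cite{PRV}. Payar\'o and Palomar \cite{PP} determined the left singular vectors and the singular values of an optimal precoder. They left the right singular vectors open, and related them to an NP-hard problem at high SNR.

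One may hope that the problem simplifies when the precoder spans many channel uses. The natural candidate for the right singular vectors is then a Haar distributed rotation. Its rate is predicted by a scalar replica formula \cite{TUK,TCVS}, proved in \cite{LFSW} under a high-temperature condition. Spreading sequences have been optimized within this class \cite{KT}, and a recent modulation scheme is built on it \cite{LCHZ}. A fixed correlation matrix and its randomly rotated version are compared perturbatively in \cite{HTK}. Two questions arise. Is a large random rotation optimal, at least for symmetric constellations, where there is no skewness for a precoder to cancel? If not, does some other formula give the optimal rate?

We answer both in the negative. For every real parallel channel with positive gains, not all equal, Theorem~\ref{th:haar} gives a symmetric constellation for which Haar rotations of all sizes fall short of the optimum by a fixed amount. Theorem~\ref{th:unc} shows that, for the gains $(2,1,1)$, the optimal rate is not a computable function of the constellation. Uncomputable capacities are known for channels with memory \cite{EP}. Here the channel is a fixed memoryless single-user Gaussian channel, and only the constellation varies. The constellations are built for the purpose, and the rate differences are very small. We make no claim about standard PAM or QAM.

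Both results come from Theorem~\ref{th:main}, which concerns the gap between the Gaussian and the actual mutual information. We expand this gap around a Gaussian input, a method introduced to network problems by Abbe and Zheng \cite{AZ}; see \cite{Luo} for a recent use. The dependence between pairs of symbols appears at fourth order. Perturbations with suitably chosen complex frequencies let us prescribe this term.

Section~\ref{sec:def} fixes the notation, and Section~\ref{sec:pre} collects three preliminary results. Section~\ref{sec:pot} constructs the pair potential. Section~\ref{sec:mi} relates it to the mutual information and proves Theorem~\ref{th:main}. Sections~\ref{sec:haar} and~\ref{sec:unc} contain the two applications.

\section{Definitions}\label{sec:def}

Fix gains $h_1,\dots,h_d>0$. The block length $n$ is a multiple of $d$, and the diagonal of $\m H$ repeats the gains $n/d$ times. Logarithms are natural. We write $\gamma$ for the standard Gaussian law, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms.

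A \emph{constellation} is a finite nonempty set $\X=-\X$ of rational numbers with the uniform distribution. It is not normalized, so its scale sets the SNR. For i.i.d.\ symbols from $\X$, the rate of (\ref{eq:model}) depends only on $\m S=\m P^T\m H^2\m P$:
\[
R_\X(\m S)=\tfrac1n I(\m X;\m S^{1/2}\m X+\m N).
\]
The optimal rates are
\[
C_{\rm rot}(\X)=\sup_n\max_{\m P\m P^T=\m I}R_\X(\m S),\qquad
C_{\rm pow}(\X)=\sup_n\max_{\tr \m P\m P^T\le n}R_\X(\m S),
\]
where $\m P$ is a real $n\times n$ matrix. We call any orthogonal matrix a rotation.

A standard Gaussian input has MMSE matrix $\m E_G=(\m I+\m S)^{-1}$. It is convenient to work with
\[
\m A=\m I-\m E_G ,
\]
the covariance of the conditional mean. For rotations, $p=\frac1n\tr\m A$ depends only on the gains. A \emph{weight} is an even Lipschitz function $\rho$ with $\rho(0)=0$. We put
\begin{equation}\label{eq:energy}
\mathcal E_\rho(\m A)=\frac1n\sum_{i\ne j}A_{ij}^2\,\rho(A_{ij}),\qquad
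v(\m A)=\frac1n\sum_i(A_{ii}-p)^2 .
\end{equation}

A \emph{labelled input} is a pair $(Z,X)$ with the same law as $(-Z,-X)$, where $Z$ takes finitely many integer values and $\E X^2<\infty$. For i.i.d.\ copies of the pair, let
$R_{X|Z}(\m S)=\frac1nI(\m X;\m S^{1/2}\m X+\m N\mid\m Z)$.

\section{Preliminaries}\label{sec:pre}

We first show that a constellation can imitate a labelled input. The second half of the proof is a form of the Wasserstein continuity of entropy \cite{PW}.

\begin{lemma}\label{lem:label}
For every labelled input and all $\alpha,\delta>0$ there is a constellation $\X$ such that, for all $n$ and all $\m S\succeq\m 0$ with $\tr\m S\le n/\alpha$,
\[
R_\X(\m S)\le H(Z)+R_{X|Z}(\m S)+\delta .
\]
If also $\m S\succeq\alpha\m I$, then $R_\X(\m S)\ge H(Z)+R_{X|Z}(\m S)-\delta$.
\end{lemma}
\begin{proof}
The variable $X'=X+\Lambda Z$ is symmetric, and its output $\m Y'$ satisfies
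\[
I(\m X';\m Y')=nH(Z)-H(\m Z\mid\m Y')+nR_{X|Z}(\m S).
\]
If $\m S\succeq\alpha\m I$, the $i$th coordinate of $\m S^{-1/2}\m Y'$ is $\Lambda Z_i$ plus a variable with second moment at most $\E X^2+1/\alpha$. The inequalities of Chebyshev and Fano give a $\Lambda$, independent of $n$ and $\m S$, with $H(\m Z\mid\m Y')\le n\delta/2$.

For any $w>0$ we can couple $X'$ with a variable $X''$, uniform on a constellation, so that $\E(X''-X')^2\le w^2$. With the same noise in both channels, $\E|\m Y''-\m Y'|^2\le w^2n/\alpha$. The density $f$ of $\m Y'$ has $\nabla^2\log f\succeq-\m I$ and $\E|\nabla\log f(\m Y')|^2\le n$. Therefore
\[
h(\m Y'')-h(\m Y')\le\E\log\frac{f(\m Y')}{f(\m Y'')}\le n\Big(\frac{w}{\sqrt\alpha}+\frac{w^2}{2\alpha}\Big).
\]
The same holds with $\m Y'$ and $\m Y''$ exchanged. Take $w$ small.
\end{proof}

Next we compare a nearly Gaussian posterior with a Gaussian one. Let the $X_i$ be independent with laws $F_i\gamma$, where $\log F_i$ and its first two derivatives are uniformly $O(\eps)$. Let $\m 0\preceq\m S\preceq\m I/\alpha$. Given the sufficient statistic $\m y=\m S\m X+\m S^{1/2}\m N$, the posterior density is proportional to
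\begin{equation}\label{eq:post}
\exp\big(-\tfrac12\m x^T(\m I+\m S)\m x+\m y^T\m x\big)\prod_iF_i(x_i).
\end{equation}
Let $\phi=(\phi_i)$ and $\psi=(\psi_i)$ be families of scalar functions with uniformly bounded first and second derivatives, and let $\iota$ be the identity function. Write $\av\phi$ for the vector of posterior means $\av{\phi_i}$ of $\phi_i(x_i)$, and $\Phi^{\phi\psi}_{ij}$ for the posterior covariance of $\phi_i(x_i)$ and $\psi_j(x_j)$. An index $0$ refers to the system in which every $F_i\equiv1$.

\begin{lemma}\label{lem:post}
For small $\eps$ the two systems can be coupled, with $X_i=X_i^0$ whenever $F_i\equiv1$, so that the following hold with constants independent of $n$.
\begin{enumerate}
\item $\|\m\Phi^{\phi\psi}\|=O(1)$ and $\|\m\Phi^{\iota\iota}-\m E_G\|=O(\eps)$.
\item $\E|\av\phi-\av\phi_0|^2$ and $\E\|\m\Phi^{\phi\psi}-\m\Phi_0^{\phi\psi}\|_F^2$ are $O(\eps^2n)$.
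\item $\E|\m w^T(\m\Phi^{\phi\psi}-\m\Phi^{\phi\psi}_0)\m w'|=O(\eps n)$ for all random $\m w,\m w'$ with bounded entries. If $\psi=\iota$, it suffices that $|\m w'|=O(\sqrt n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use the same noise, and couple each $X_i$ monotonically with $X_i^0$. Talagrand's transport inequality gives $\E|\m y-\m y^0|^2=O(\eps^2n)$.

Condition on both systems, and let $\m\xi$ be a new standard Gaussian vector. Represent the posteriors as
\[
\m x^0=\m E_G\m y^0+\m E_G^{1/2}\m\xi,\qquad \m x=\m E_G\m y+\m E_G^{1/2}\mathcal T(\m\xi),
\]
where $\mathcal T$ is a Brenier map. By (\ref{eq:post}), its target has a density $e^{-W}$ with $\nabla^2W=\m I+O(\eps)$. Caffarelli's theorem \cite{Caf} states that the Brenier map from $e^{-V}$ to $e^{-W}$ is $\sqrt{b/c}$-Lipschitz if $\nabla^2V\preceq b\m I$ and $\nabla^2W\succeq c\m I$. We apply it to $\mathcal T$ and to its inverse. Since $\nabla\mathcal T$ is symmetric and positive semidefinite, this gives $\|\nabla\mathcal T-\m I\|=O(\eps)$. The Gaussian Poincar\'e inequality now gives item 1.

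Integration by parts shows that $\E\mathcal T(\m\xi)$ is $\m E_G^{1/2}$ times the posterior mean of $((\log F_i)'(x_i))_i$, so its norm is $O(\eps\sqrt n)$. By the Poincar\'e inequality again, $\E|\m x-\m x^0|^2=O(\eps^2n)$. Item 2 follows, using
$\|\Cov(\m a,\m b)\|_F^2\le\|\Cov(\m b)\|\,\E|\m a|^2$.

For item 3, put $u=\sum_iw_i\phi_i(x_i)$ and $u^0=\sum_iw_i\phi_i(x_i^0)$. Their gradients in $\m\xi$ have norm $O(\sqrt n)$ and differ by $O(\eps\sqrt n+|\m x-\m x^0|)$. The same holds for the sums formed from $\m w'$ and $\psi$, and only $|\m w'|$ enters when $\psi=\iota$. Apply the Poincar\'e and Cauchy--Schwarz inequalities.
\end{proof}

The last preliminary result is needed only in Section~\ref{sec:unc}. Let $\Gamma=\langle s_1,\dots,s_m\mid s_i^2=e\rangle$, and let $\mathcal W$ be its set of elements of length at most $r$, where $r\ge1$. A \emph{test} consists of $m$, $r$ and a family $\mathcal P$ of subsets of $\mathcal W$. In a right action of $\Gamma$ on a finite nonempty set, a point $x$ \emph{passes} if $\{w\in\mathcal W:xw=x\}\in\mathcal P$.

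\begin{lemma}[\cite{BCLV,BCV}]\label{lem:AL}
There is an algorithm that assigns a test to each Turing machine, with the following property. If the machine halts, then in some finite action every point passes. If it does not halt, then the fraction of passing points is bounded away from $1$ over all finite actions.
\end{lemma}

In \cite{BCLV,BCV} the group is free, and the stabilizer of a random point is subjected to a random one of finitely many challenges. To obtain the form above, let $\mathcal P$ require all challenges of positive probability, and replace the $i$th free generator by $s_{2i-1}s_{2i}$. No action is lost, because every finite permutation is a product of two permutations of order at most two.

\section{A Pair Potential with Prescribed Values}\label{sec:pot}

A \emph{perturbation} consists of a random real function $g$, with finitely many possible values and not identically zero, and an even real function $k$. We require that $\int g\,d\gamma=\int k\,d\gamma=0$, and that $-g(x)$ and $g(-x)$ have the same law as $g(x)$, as random functions. We also require that $g$ and $k$ be bounded, with three bounded continuous derivatives.

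Let $\Theta$ be the convex set of triples $(s,s',a)$ for which $\m A_2=\left(\begin{smallmatrix}s&a\\a&s'\end{smallmatrix}\right)$ lies between $\m 0$ and $\m I$. Let $(X_1,X_2)=\m M+\m W$, where $\m M$ and $\m W$ are independent centered Gaussian vectors with covariances $\m A_2$ and $\m I-\m A_2$. Put $k_i=k(X_i)$, and let $g_i$ be an independent copy of $g$ evaluated at $X_i$. A bar and $\Cov$ denote mean and covariance over $\m W$ only. The \emph{pair potential} is
\begin{equation}\label{eq:B}
B(s,s',a)=\E\big[\bar k_1\bar k_2+\tfrac12\Cov(g_1,g_2)^2\big]+t_{12}+t_{21},\qquad
t_{ij}=\E\big[\tfrac12\bar g_i^{\,2}\,\bar k_j+\bar g_i\Cov(g_i,k_j)\big].
\end{equation}

\begin{lemma}\label{lem:reg}
We have $B(s,s',a)=a^2\beta(s,s',a)$, where $\beta$ is Lipschitz on $\Theta$ and even in $a$. If the possible values of $g$, and $k$, converge in $L^4(\gamma)$ together with two derivatives, then $\beta$ converges uniformly.
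\end{lemma}
\begin{proof}
Introduce independent copies of $\m W$. Then (\ref{eq:B}) is a finite sum of expectations of products of at most four functions, evaluated at standard Gaussian variables whose covariances are linear in $(s,s',a)$. Differentiating such an expectation in a covariance differentiates the two corresponding factors \cite{Price}. Hence $B$ has three bounded derivatives.

At $a=0$ the two coordinates are independent and $B=0$. Reflecting the second coordinate shows that $B$ is even in $a$. So $\beta=\int_0^1(1-t)\,\partial_a^2B(s,s',ta)\,dt$. The last claim follows from H\"older's inequality.
\end{proof}

The potential has a closed form for exponentials, for which we temporarily drop the boundedness requirement. For complex $u$ let $e_u(x)=e^{ux-u^2/2}$.

\begin{lemma}\label{lem:closed}
Let $g=\sum_u\hat g(u)e_u$ be a finite sum, let $0<p<1$, and put
\begin{equation}\label{eq:k}
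K(u,v)=e^{puv}\,\E[\hat g(u)\hat g(v)],\qquad
k=\tfrac12\sum_{u,v}K(u,v)(e_{u+v}-e_u-e_v+1).
\end{equation}
Then
\begin{equation}\label{eq:closed}
B(p,p,a)=\tfrac14\sum_{u,v,u',v'}K(u,v)K(u',v')(e^{auu'}-1)(e^{auv'}-1)(e^{avu'}-1)(e^{avv'}-1).
\end{equation}
\end{lemma}
\begin{proof}
Call the last four factors $y_{11},y_{12},y_{21},y_{22}$, and write $[\![\,\cdot\,]\!]$ for summation against $\frac14K(u,v)K(u',v')$. The mean of $e_u(X_i)$ over $\m W$ is $e^{uM_i-pu^2/2}$. The covariance of $e_u(X_1)$ and $e_{u'}(X_2)$ is the product of their means times $e^{-auu'}-1$. Taking Gaussian expectations and using the symmetry of $K$,
\begin{equation}\label{eq:cov}
\tfrac12\E\Cov(g_1,g_2)^2=[\![\,y_{11}y_{22}(1+y_{12})(1+y_{21})+y_{12}y_{21}(1+y_{11})(1+y_{22})\,]\!].
\end{equation}

Write $k=\sum_w\hat k(w)e_w$, so that $\sum_w\hat k(w)=0$. Then
\[
t_{12}=\sum_{u,v,w}K(u,v)\hat k(w)\big(e^{auw}-\tfrac12e^{a(u+v)w}\big)
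=-\sum_{w,w'}\hat k(w)\hat k(w')e^{aww'}=-\E\,\bar k_1\bar k_2 ,
\]
and $t_{21}$ is the same. Thus $B$ equals (\ref{eq:cov}) minus $\E\,\bar k_1\bar k_2$.

Regard the $y$'s as the edges of the complete bipartite graph on $\{u,v\}$ and $\{u',v'\}$. By (\ref{eq:k}) and inclusion--exclusion, $\E\,\bar k_1\bar k_2$ is $[\![\,\cdot\,]\!]$ of the sum of the products over all edge sets that cover the four vertices. These are the two matchings, the four sets of three edges, and the full set. Expression (\ref{eq:cov}) contains each of them once, except for the full set, which it contains twice.
\end{proof}

The quadratic form (\ref{eq:closed}) is indefinite, but $K$ is not free, since it comes from a covariance. We choose the frequencies so that the part of $K$ which makes the covariance positive contributes nothing on a grid.

\begin{lemma}\label{lem:design}
Let $0<p<1$, $a_*=\min(p,1-p)$ and $a_0,\delta>0$, and let $\rho$ be a weight. There is a perturbation such that
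\begin{align}
\beta(p,p,a)+\rho(a)&>-\delta&&\text{for all }|a|\le a_*,\label{eq:d1}\\
\beta(p,p,a)+\rho(a)&<\delta&&\text{for all }|a|\le a_*\text{ in }a_0\mathbb Z.\label{eq:d2}
\end{align}
\end{lemma}
\begin{proof}
Consider finitely supported real arrays $\kappa_{ml}=\kappa_{lm}=\kappa_{-m,-l}$, indexed by nonzero integers. With $Q=e^{2\pi j}$, put
\[
\Psi_j(\kappa)=\sum\kappa_{ml}\kappa_{m'l'}(Q^{mm'}-1)(Q^{ml'}-1)(Q^{lm'}-1)(Q^{ll'}-1).
\]
We first show that the vectors $(\Psi_1(\kappa),\dots,\Psi_J(\kappa))$ are dense in $\mathbb R^J$ for every $J$.

Let $\kappa^+$ have $\kappa_{11}=1$, and let $\kappa^-$ have $\kappa_{13}=\kappa_{31}=1$ and $\kappa_{22}=-2$. Both are extended evenly and vanish elsewhere. As $j\to\infty$,
\begin{equation}\label{eq:signs}
\Psi_j(\kappa^+)\sim2Q^{4},\qquad\Psi_j(\kappa^-)\sim-8Q^{15}.
\end{equation}
To see the second relation, note that index pairs of opposite signs give bounded terms. For each of the two common signs, $Q^{16}$ has coefficient $(1+1-2)^2=0$. The power $Q^{15}$ arises by taking $-1$ from a factor $Q-1$, which happens in four terms.

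Now adjust $\Psi_1,\dots,\Psi_J$ in this order. To change $\Psi_j$ by $t\neq0$, take $\kappa^\pm$ with the sign of $t$, dilate its indices by a large integer $N$, and add $c$ times the result, where $c^2|\Psi_{jN^2}(\kappa^\pm)|=|t|$. By (\ref{eq:signs}), $c$ decays exponentially in $N^2$. The cross terms with the existing array are $c\,e^{O(N)}$, which tends to zero. For $j'<j$ the new term $c^2\Psi_{j'N^2}(\kappa^\pm)$ also tends to zero. This proves density.

Choose $\kappa$ with $|\Psi_j(\kappa)/(2j^2a_0^2)+\rho(ja_0)|<\delta$ for $1\le j\le a_*/a_0$. Let $\mathcal M=\{\pm1,\dots,\pm m_0\}$ contain its indices. Put $\zeta=(1+\mathrm i)\sqrt{\pi/a_0}$, so that $a_0\zeta^2=2\pi\mathrm i$ and $a_0|\zeta|^2=2\pi$. Let
\[
g=2\operatorname{Re}\sum_{m\in\mathcal M}z_m(e_{m\zeta}-1),\qquad
\E z_mz_l=\kappa_{ml}e^{-pml\zeta^2},\qquad\E z_m\bar z_l=T\,1_{\{m=l\}} ,
\]
where the bar now denotes complex conjugation. For large $T$ these moments define a positive definite real covariance matrix. So $z$ can be taken to have finitely many values and a law invariant under $z\mapsto-z$ and $(z_m)\mapsto(z_{-m})$. Define $k$ by (\ref{eq:k}). It is real and even, and has mean zero.

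Zero frequencies do not contribute to (\ref{eq:closed}). The other values of $K$ are $\kappa_{ml}$ at $(m\zeta,l\zeta)$ and $(m\bar\zeta,l\bar\zeta)$, and $Te^{pm^2|\zeta|^2}$ at $(m\zeta,m\bar\zeta)$ and $(m\bar\zeta,m\zeta)$. Accordingly $B(p,p,a)=B_0(a)+TB_1(a)+T^2B_2(a)$. Put
\[
b(a)=|e^{2\pi\mathrm ia/a_0}-1|^2\,(e^{2\pi a/a_0}-1)^2 .
\]
Every term of $B_1$ and $B_2$ has two factors of the form $e^{2\pi\mathrm iNa/a_0}-1$ and two of the form $e^{2\pi Na/a_0}-1$, with integers $N$. Hence $|B_1|,|B_2|\le Cb$ on $[-1,1]$, for some $C$ independent of $T$. The terms of $B_2$ are nonnegative, and those with $m=m'=1$ show that $B_2\ge b$. So $B\ge B_0+(T^2-CT)b$, and $B=B_0$ on $a_0\mathbb Z$.

At $a=ja_0$, the only surviving terms of $B_0$ pair multiples of $\zeta$ with multiples of $\bar\zeta$. Thus $B_0(ja_0)=\Psi_j(\kappa)/2$. Also $B_0$ is even and $B_0(a)=O(a^4)$. The continuous function $B_0(a)/a^2+\rho(a)$ therefore lies in $(-\delta,\delta)$ near each grid point of $[-a_*,a_*]$. Since $b>0$ off the grid, (\ref{eq:d1}) and (\ref{eq:d2}) hold for large $T$.

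Finally, multiply $g$ and $k$ by a wide smooth even cutoff and subtract their Gaussian means. By Lemma~\ref{lem:reg}, the strict inequalities persist.
\end{proof}

\section{Connecting the Potential to the Mutual Information}\label{sec:mi}

A perturbation and a small $\eps>0$ define a labelled input. With probability $1/2$, $Z=0$ and $X\sim\gamma$. Otherwise $Z$ specifies a value of $g$, with $Z$ and $-Z$ specifying reflections of each other, and
\[
X\sim(1+\eps g+\eps^2k)\gamma .
\]
Put $\Sigma(\m A)=-\frac1n\sum_{i\ne j}B(A_{ii},A_{jj},A_{ij})$. In the next lemma it is essential that the error does not depend on $n$.

\begin{lemma}\label{lem:exp}
Fix a perturbation and $0<\alpha<1$. For small $\eps$, uniformly in $n$ and in $\alpha\m I\preceq\m S\preceq\m I/\alpha$,
\begin{equation}\label{eq:exp}
R_{X|Z}(\m S)=\frac1{2n}\log\det(\m I+\m S)+\frac1n\sum_i\chi(A_{ii})+\frac{\eps^4}8\Sigma(\m A)+O(\eps^5).
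\end{equation}
The function $\chi$ does not depend on $n$ or $\m S$. On $[\frac\alpha{1+\alpha},\frac1{1+\alpha}]$ it satisfies $|\chi'|\le C\eps^2$ and $c\eps^2\le-\chi''\le C\eps^2$, with $c>0$.
\end{lemma}
\begin{proof}
Let each coordinate independently be perturbed with probability $\eta$ and Gaussian otherwise. Let $\mathcal D(\eta)$ be the average divergence of the output law, given the labels, from the output law of the Gaussian input. Evaluating the expected logarithm of the Gaussian output density gives
\begin{equation}\label{eq:gap}
nR_{X|Z}(\m S)=\tfrac12\log\det(\m I+\m S)+\tfrac12(\E X^2-1)\tr\m A-\mathcal D(1/2).
\end{equation}
The function $\mathcal D$ is a polynomial with $\mathcal D(0)=0$. Put $\phi=g+\eps k$, $\varphi(t)=t\log t$ and
\[
\omega(t)=\eps^{-2}\big(\varphi(1+\eps t)-\eps t\big),\qquad\omega'(t)=\eps^{-1}\log(1+\eps t).
\]
On bounded sets, $\omega(t)=t^2/2+O(\eps)$ together with two derivatives.

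\emph{First derivative.} We have $\mathcal D'(0)=\sum_iD_1(A_{ii})$, where
\[
D_1(s)=\eps^2\,\E\,\omega\Big(\int\phi(\sqrt s\,\xi+\sqrt{1-s}\,x)\,\gamma(dx)\Big),\qquad\xi\sim\gamma .
\]
Let $g^{[N]}$ be the coefficients of $g$ in the orthonormal Hermite basis. On the stated interval,
$D_1(s)=\frac{\eps^2}2\sum_N\E(g^{[N]})^2s^N+O(\eps^3)$, together with two derivatives. Some coefficient with $N\ge2$ is nonzero, since $g$ is bounded and nonconstant. So $\chi(s)=\frac12[(\E X^2-1)s-D_1(s)]$ has the stated properties.

\emph{Second derivative.} Fix the labels, and let $\mathcal V$ be the set of Gaussian coordinates. For distinct $i,j\in\mathcal V$, let $\Delta_{ij}$ be the mixed difference of the divergence when $i$ and $j$ are perturbed, averaged over their new labels. Then
\[
\mathcal D''(\eta)=(1-\eta)^{-2}\,\E\sum_{i\ne j\in\mathcal V}\Delta_{ij}.
\]
We will show, for every choice of the fixed labels, that
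\begin{equation}\label{eq:claim}
\sum_{i\ne j\in\mathcal V}\Delta_{ij}=\eps^4\sum_{i\ne j\in\mathcal V}B(A_{ii},A_{jj},A_{ij})+O(\eps^5n).
\end{equation}
This gives $\mathcal D''(\eta)=-\eps^4n\Sigma(\m A)+O(\eps^5n)$ for $\eta\le1/2$. Then (\ref{eq:exp}) follows from (\ref{eq:gap}) and Taylor's formula.

We use the notation of Lemma~\ref{lem:post} for the system with the fixed labels. Let $\ell(\m y)$ be its log-likelihood ratio with respect to the Gaussian system. Draw independent copies $\phi_i=g_i+\eps k$ of $\phi$, and put $\mu_i=1+\eps\av{\phi_i}$. Perturbing $i$ multiplies the likelihood ratio by $\mu_i$. Perturbing both $i$ and $j$ multiplies it by $\mu_i\mu_j+c_{ij}$, where $c_{ij}=\eps^2\Phi_{ij}^{\phi\phi}$. Since the average of $\phi_i$ over its label is $\eps k$,
\[
\Delta_{ij}=\eps^4\E[k(X_i)k(X_j)\ell]+\E[\varphi(\mu_i\mu_j+c_{ij})-\varphi(\mu_i)-\varphi(\mu_j)].
\]
By Taylor's formula in $c_{ij}$, the last bracket equals
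\[
(\mu_j-1)\varphi(\mu_i)+(\mu_i-1)\varphi(\mu_j)+c_{ij}(1+\log\mu_i+\log\mu_j)+\tfrac12c_{ij}^2(1+O(\eps)).
\]
Average over each new label wherever it enters linearly, and use $\E[k(X_i)k(X_j)]=0$. The result is
\begin{align}
\eps^{-4}\Delta_{ij}&=\E[k(X_i)k(X_j)\ell]+\E[\av{k_i}k(X_j)]+\tfrac12\E[(\Phi^{\phi\phi}_{ij})^2(1+O(\eps))]+t^\eps_{ij}+t^\eps_{ji},\label{eq:five}\\
t^\eps_{ij}&=\E\big[\omega(\av{\phi_i})k(X_j)+\omega'(\av{\phi_i})\Phi^{\phi k}_{ij}\big].\nonumber
\end{align}
In the Gaussian system, with $\ell=0$, $\phi=g$ and $\omega(t)=t^2/2$, and without the $O(\eps)$ term, the right side of (\ref{eq:five}) is exactly (\ref{eq:B}). It remains to show that these replacements change its sum over $i\ne j$ by $O(\eps n)$.

The function $\tilde k(x)=e^{x^2/2}\int_x^\infty k(t)e^{-t^2/2}dt$ is bounded, because $k$ is bounded and has mean zero. For $j\in\mathcal V$, write $\tilde k_j=\tilde k(X_j)$. Integration by parts gives $\E[k(X_j)f]=\E[\tilde k_j\,\partial f/\partial X_j]$. From (\ref{eq:post}),
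\[
\partial\av{\phi_i}/\partial X_j=(\m\Phi^{\phi\iota}\m S)_{ij},\qquad
\nabla^2_{\m X}\ell=\m S(\m\Phi^{\iota\iota}-\m E_G)\m S .
\]
So the first term of (\ref{eq:five}) is $\E[\tilde k_i\tilde k_j(\nabla^2_{\m X}\ell)_{ij}]$. Its sum is $O(\eps n)$ by item 1 of Lemma~\ref{lem:post}. The sum of the squared terms changes by $O(\eps n)$, by items 1 and 2. The remaining terms are
\[
\E[\av{k_i}k(X_j)]=\E[(\m\Phi^{k\iota}\m S)_{ij}\tilde k_j],\qquad
t^\eps_{ij}=\E\big[\omega'(\av{\phi_i})\big((\m\Phi^{\phi\iota}\m S)_{ij}\tilde k_j+\Phi^{\phi k}_{ij}\big)\big].
\]
Summed over $i\ne j\in\mathcal V$, each is a bilinear form minus its diagonal part. The $\tilde k_j$ are the same in the two coupled systems. Replacing $\omega'(\av{\phi_i})$ by $\av{g_i}_0$, and $\phi$ by $g$ in the matrices, costs $O(\eps n)$ by items 1 and 2. Replacing $\m\Phi$ by $\m\Phi_0$ costs $O(\eps n)$, by item 3 for the bilinear form and by item 2 for the diagonal part. This proves (\ref{eq:claim}).
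\end{proof}

We can now state the main result. Call $\m A$ \emph{$\tau$-aligned} if its diagonal entries are within $\tau$ of $p$ and its other entries are within $\tau$ of $a_0\mathbb Z$.

\begin{theorem}\label{th:main}
Fix positive gains, a weight $\rho$, and $a_0,\delta>0$. There are a constellation $\X$ and numbers $R_0$ and $\sigma,\tau>0$ such that, for every $n$ and every rotation $\m P$,
\begin{align}
\frac{R_\X(\m S)-R_0}{\sigma}&\le\mathcal E_\rho(\m A)-\frac{v(\m A)}\delta+\delta,\label{eq:up}\\
\frac{R_\X(\m S)-R_0}{\sigma}&\ge\mathcal E_\rho(\m A)-\delta\qquad\text{if $\m A$ is $\tau$-aligned.}\label{eq:low}
\end{align}
If the gains, $a_0$ and $\delta$ are rational, and $\rho$ is piecewise linear with finitely many rational pieces, then $\X$, $\sigma$ and arbitrarily good approximations of $R_0$ can be computed from them.
\end{theorem}
\begin{proof}
Take the perturbation of Lemma~\ref{lem:design} with $\delta/4$ in place of $\delta$. Since $\m 0\preceq\m A\preceq\m I$, each off-diagonal entry $A_{ij}$ is within $|A_{ii}-p|+|A_{jj}-p|$ of $[-a_*,a_*]$, and $\sum_jA_{ij}^2\le1$. The functions $\beta$ and $\rho$ are Lipschitz. So (\ref{eq:d1}) and (\ref{eq:d2}) give
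\begin{equation}\label{eq:Sigma}
\Sigma(\m A)\le\mathcal E_\rho(\m A)+\delta/4+O(\sqrt{v(\m A)}),\qquad
\Sigma(\m A)\ge\mathcal E_\rho(\m A)-\delta/4-O(\tau),
\end{equation}
the second for $\tau$-aligned $\m A$ and small $\tau$.

Choose $\alpha$ so that every $h_j^2$ lies in $[\alpha,1/\alpha]$, and put
\[
\sigma=\eps^4/8,\qquad R_0=H(Z)+\frac1{2d}\sum_{j=1}^d\log(1+h_j^2)+\chi(p).
\]
The $A_{ii}$ have average $p$. Hence $\chi(p)-\frac1n\sum_i\chi(A_{ii})$ lies between $c\eps^2v/2$ and $C\eps^2v/2$. Insert this and (\ref{eq:Sigma}) in (\ref{eq:exp}), use $\sqrt v\le\eps+v/\eps$, and apply Lemma~\ref{lem:label} with accuracy $\sigma\delta/4$. Taking $\eps$ small gives (\ref{eq:up}). Then taking $\tau$ small gives (\ref{eq:low}).

For the last claim, consider perturbations with rational probabilities, formed from compactly supported $C^3$ piecewise polynomials with rational data, minus their Gaussian means. By density and Lemma~\ref{lem:reg}, one of them satisfies (\ref{eq:d1}) and (\ref{eq:d2}). For each of them $\beta$ is computable, with a computable Lipschitz constant. So strict inequalities can be verified in finite time, and a parallel search finds a suitable one. The constants in Lemmas~\ref{lem:post} and~\ref{lem:exp} are computable from $\alpha$, the $C^3$ bounds, and a lower bound on one $\E(g^{[N]})^2$ with $N\ge2$. They yield a rational $\eps$. The numbers $\Lambda$ and $w$ in Lemma~\ref{lem:label} are explicit, and $\X$ is obtained by approximating the quantiles of $X'$. Finally, $R_0$ is given by explicit integrals.
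\end{proof}

\section{Application: Random Rotations Are Not Always Optimal}\label{sec:haar}

\begin{theorem}\label{th:haar}
Suppose the gains are positive and not all equal. There is a constellation $\X$ such that
\[
C_{\rm rot}(\X)>\sup_n\E\,R_\X(\m O_n^T\m H^2\m O_n),
\]
where $\m O_n$ is Haar distributed on the $n\times n$ orthogonal matrices. If $d=2$, the precoder $\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ already exceeds the right side.
\end{theorem}
\begin{proof}
For a diagonal matrix $\m D$ with entries in $[0,1]$, the largest entry of $\m O_n^T\m D\m O_n-\frac1n(\tr\m D)\m I$, in absolute value, tends to zero in probability. This follows from concentration of quadratic forms on the sphere, polarization, and a union bound.

Let $n$ be a multiple of $2d$, and sort the subchannels by decreasing gain. The averages of $h^2/(1+h^2)$ over the two halves are $p+a_0$ and $p-a_0$, where $a_0>0$ does not depend on $n$. Consider
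\[
\m P=\frac1{\sqrt2}\begin{pmatrix}\m O_{n/2}&\m O_{n/2}\\\m O_{n/2}&-\m O_{n/2}\end{pmatrix}.
\]
As $n$ grows, all entries of its matrix $\m A$ become uniformly close, in probability, to those of $\left(\begin{smallmatrix}p\m I&a_0\m I\\a_0\m I&p\m I\end{smallmatrix}\right)$. For $d=2$, the $2\times2$ precoder in the statement gives this form exactly.

Let $\rho(a)=\max\{0,\,1-2\big||a|-a_0\big|/a_0\}$. For the precoders just described, $\mathcal E_\rho\to a_0^2$ in probability. For $\m P=\m O_n$ we have $0\le\mathcal E_\rho\le1$, and $\E\mathcal E_\rho\le a_0^2/4$ for all $n$ beyond some $n_0$. Also $\E v>0$ for each $n$, because the gains are not all equal. Choose $\delta<a_0^2/4$ with $\E v\ge\delta$ for all $n\le n_0$, and apply Theorem~\ref{th:main}.

By (\ref{eq:up}), the average Haar rate is at most $R_0+\sigma a_0^2/2$ for every $n$. By (\ref{eq:low}), some precoder of the form above has rate at least $R_0+3\sigma a_0^2/4$.
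\end{proof}

\section{Application: The Optimal Rate Is Not Computable}\label{sec:unc}

From now on the gains are $(2,1,1)$. Let $\mathcal G$ be the set of matrices $\m G=3\m\Pi$, of all sizes $n$, where $\m\Pi$ is an orthogonal projection of rank $n/3$. Rotations give exactly the matrices
\begin{equation}\label{eq:AG}
\m A=\tfrac12\m I+\tfrac1{10}\m G,\qquad\m G\in\mathcal G .
\end{equation}
Since $\m G^2=3\m G$ and $\tr\m G=n$, any weight with $0\le\rho\le1$ satisfies
\begin{equation}\label{eq:deficit}
\mathcal E_\rho(\m G)=2-\frac1n\sum_i\delta_i,\qquad
\delta_i=(G_{ii}-1)^2+\sum_{j\ne i}G_{ij}^2(1-\rho(G_{ij}))\ge0 .
\end{equation}

\begin{lemma}\label{lem:frames}
From a test one can compute an integer $q$ and a weight $0\le\rho\le1$, with finitely many rational linear pieces, such that:
\begin{enumerate}
\item If every point passes in some finite action, then some $\m G\in\mathcal G$ has unit diagonal, entries in $q^{-1}\mathbb Z$, and $\mathcal E_\rho(\m G)=2$.
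\item If $\sup_{\mathcal G}\mathcal E_\rho=2$, then there are finite actions whose fractions of passing points tend to $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The weight.} Every $w\in\mathcal W$ is a subsequence of the word $(s_1\cdots s_m)^r$, of length $L=mr$. Fix a point $\theta_w\in\{0,\pi/2\}^{L+1}$ whose coordinate $0$ is zero and whose nonzero coordinates select $w$, with $\theta_e=0$.

Consider the nonzero functions $f(\theta,\theta')$ of $2L+2$ angles that are sums of at most $2^{2L+2}$ signed products of sines and cosines of distinct angles. Keep those with $f(\theta_w,\theta_{w'})\in\{0,\pm1\}$ for all $w,w'\in\mathcal W$. The \emph{pattern} of $f$ is the set of $(w,w')$ at which this value is nonzero. Say that $f$ is odd or even in $\theta$ if adding $\pi$ to coordinate $0$ of $\theta$ negates or preserves $f$, and likewise for $\theta'$. Let $\mathcal F$ consist of the functions of the following three types.
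\begin{itemize}
\item Type 01: odd in $\theta$ and even in $\theta'$. Membership in the pattern does not depend on $w'$.
\item Type 02: even in $\theta$ and odd in $\theta'$. Membership in the pattern does not depend on $w$.
\item Type 12: odd in both. Membership in the pattern depends only on $w^{-1}w'\in\Gamma$. If $(e,e)$ is in the pattern, then $\{w:(e,w)\text{ is in the pattern}\}\in\mathcal P$.
\end{itemize}
The set $\mathcal F$ is finite and computable, and is closed under negation.

Choose a point $t^*=(\theta^*,\theta'^*)$ with rational sines and cosines and with two properties. First, $\mu=\min_{\mathcal F}|f(t^*)|>0$. Second, with $D=\lceil36/\mu^2\rceil$, a function
\begin{equation}\label{eq:generic}
\sum_{l=1}^{D'}f_lf_l'-f_0\qquad(D'\le D,\quad f_l,f_l'\in\mathcal F,\quad f_0\in\mathcal F\cup\{0,2\})
\end{equation}
vanishes at $t^*$ only if it vanishes identically. Such a point exists. On some open set all $|f|$ are bounded below, so $D$ is bounded there, and we need only avoid the zeros of finitely many nonzero trigonometric polynomials. Both properties are decidable, so $t^*$ can be found by search.

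Let $\mathcal A=\{f(t^*):f\in\mathcal F\}$, let $q$ be a common denominator of its elements, and put
\[
\tau_0=\frac1{20q^2(D+1)},\qquad\rho(a)=\max\{0,\,1-\operatorname{dist}(a,\mathcal A)/\tau_0\}.
\]

\emph{Proof of item 1.} Take two disjoint copies of the action, and let $s_0$ exchange them. For each $s=s_0,\dots,s_m$, let $\m R_s(t)$ rotate by the angle $t$ the coordinate plane of each pair exchanged by $s$, in either orientation, and fix the other coordinates. Let $\m U(\theta)$ be the product of these matrices along the word $s_0(s_1\cdots s_m)^r$, with one angle for each letter. Adding $\pi$ to angle $0$ negates $\m U$. Also $\m U(\theta_w)$ is a signed permutation matrix with nonzero entries at the positions $(x,xw)$.

Let $\m G(\theta,\theta')$ be the Gram matrix of the columns of $[\,\m I\ \ \m U(\theta)\ \ \m U(\theta')\,]$. It belongs to $\mathcal G$ and has unit diagonal. The nonzero entries of $\m U(\theta)$ have type 01, and those of $\m U(\theta')$ have type 02. The $(y,z)$ entry of $\m U(\theta)^T\m U(\theta')$ has pattern $\{(w,w'):yw^{-1}w'=z\}$. If this entry is nonzero, it has type 12, because every point passes. So all $\delta_i$ vanish for $\m G(t^*)$.

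\emph{Proof of item 2.} Let $\m G\in\mathcal G$, and call an index $i$ \emph{good} if $\delta_i\le\tau_0^2$. By (\ref{eq:deficit}), we may assume that the fraction of bad indices is as small as we like.

Call a pair $ij$ of distinct indices an \emph{edge} if $\rho(G_{ij})>0$. For each edge choose $f_{ij}=f_{ji}\in\mathcal F$ with $|f_{ij}(t^*)-G_{ij}|<\tau_0$. The edge inherits the type and the pattern of $f_{ij}$. The rows of $\m G$ have norm at most $3$, so this graph has degree at most $D$. Let $\hat{\m G}(t)$ have unit diagonal, entries $f_{ij}(t)$ on the edges, and zeros elsewhere.

A good row of $\m G$ is within $\tau_0\sqrt{D+1}$ of the same row of $\hat{\m G}(t^*)$. For good $i,j$, the $(i,j)$ entry of $\hat{\m G}(t^*)^2-3\hat{\m G}(t^*)$ therefore has absolute value at most $10\tau_0\sqrt{D+1}<q^{-2}$. It lies in $q^{-2}\mathbb Z$, so it is zero. As a function of $t$ it has the form (\ref{eq:generic}). Hence
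\begin{equation}\label{eq:ident}
(\hat{\m G}(t)^2)_{ij}=3\hat G_{ij}(t)\qquad\text{for all $t$ and all good $i,j$.}
\end{equation}

Suppose first that all indices are good. Say that an edge is \emph{present at} $(w,w')$ if its pattern contains $(w,w')$. At $t=(\theta_w,\theta_{w'})$, the diagonal case of (\ref{eq:ident}) shows that each $i$ lies in exactly two present edges, $ij$ and $il$. The $(i,j)$ case then gives $f_{ij}f_{il}f_{jl}=1$. So the present edges partition the indices into triangles. The product remains $1$ when $\pi$ is added to coordinate $0$ of $\theta$, or of $\theta'$. It follows that each triangle has one edge of each type.

Let $\Omega$ be the set of triangles at $(e,e)$. Write $x\in\Omega$ as $\{x_0,x_1,x_2\}$, where $x_cx_{c'}$ has type $cc'$.

At $(w,e)$ every edge $y_0y_2$, $y\in\Omega$, is still present. The third vertex of the triangle on $x_0x_2$ lies in no present edge of type 02. So it is $y_1$ for some $y\in\Omega$, which we call $\pi_w(x)$. We claim that $x_0y_1$ has type 01. Otherwise it has type 12, and is present at $(e,w^{-1})$, together with $x_0x_1$ and $y_0y_1$. This forces $x=y$, which is impossible because $x_0x_1$ has type 01. In the same way, the triangle on $x_0x_1$ at $(e,w')$ has third vertex $z_2$ for some $z=\pi'_{w'}(x)$, and $x_0z_2$ has type 02.

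At $(w,w')$ both $x_0y_1$ and $x_0z_2$ are present. Hence $y_1z_2$ is present and has type 12. If $w^{-1}w'\in\mathcal W$, it is also present at $(e,w^{-1}w')$. This means that
\[
\pi'_{w'}(x)=\pi'_{w^{-1}w'}(\pi_w(x)).
\]
Taking $w'=w$ gives $\pi'_w=\pi_w$. Taking $w'=ws\in\mathcal W$, for a generator $s$, gives $\pi_{ws}=\pi_s\circ\pi_w$. In particular $\pi_s\circ\pi_s$ is the identity. Thus the $\pi_s$ define an action of $\Gamma$ on $\Omega$ with $xw=\pi_w(x)$ for $w\in\mathcal W$. The edge $x_1x_2$ is present at $(e,w)$ exactly when $xw=x$. By the definition of type 12, $x$ passes.

In general, these arguments at $x$ use (\ref{eq:ident}) only within graph distance $10$ of $x$. Let $\Omega$ consist of the triangles at $(e,e)$ that have distance more than $10$ from every bad index. Let $s$ act by $\pi_s$ where the image lies in $\Omega$, and trivially elsewhere. This is an action of $\Gamma$. If an index has distance more than $13$ from every bad index, then its triangle $x$ and all $\pi_w(x)$ lie in $\Omega$, so $x$ passes. Since $|\Omega|\le n/3$, the fraction of points that fail is at most $(D+1)^{13}$ times the fraction of bad indices.
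\end{proof}

\begin{theorem}\label{th:unc}
For the gains $(2,1,1)$, there is no algorithm that, given a constellation $\X$ and a rational $\delta>0$, returns a number within $\delta$ of $C_{\rm rot}(\X)$. The same holds for $C_{\rm pow}(\X)$.
\end{theorem}
\begin{proof}
Given a Turing machine, compute $q$ and $\rho$ by Lemmas~\ref{lem:AL} and~\ref{lem:frames}. Put $\mathcal E^*=\sup_{\mathcal G}\mathcal E_\rho$, so that $\mathcal E^*<2$ if the machine does not halt. Let $C$ be either optimal rate. We claim that for each rational $\delta>0$ one can compute $\X$, $R_0$ and $\sigma$ with
\begin{equation}\label{eq:reduce}
\frac{C(\X)-R_0}\sigma\le\mathcal E^*+\delta,\qquad\text{and}\qquad
\frac{C(\X)-R_0}\sigma\ge2-\delta\ \text{ if the machine halts.}
\end{equation}
If $C$ were computable, we could estimate this ratio to within $\delta$ for $\delta=1,\frac12,\frac13,\dots$, and stop when the estimate falls below $2-2\delta$. This procedure stops exactly when the machine does not halt, which is impossible.

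For $C_{\rm rot}$, claim (\ref{eq:reduce}) follows from (\ref{eq:AG}) and Theorem~\ref{th:main}, with the weight $100\rho(10a)$ and $a_0=1/(10q)$.

For $C_{\rm pow}$, apply Lemma~\ref{lem:design} with $p=4/7$, the weight $49\rho(7a)$, $a_0=1/(7q)$ and accuracy $\delta/4$. We first optimize $R_{X|Z}$. Write $\m S=\m V^T\diag(\m\lambda)\m V$ with $\m V$ orthogonal, and let $h_i$ be the diagonal entries of $\m H$. When $\m\lambda$ and the gains are ordered alike, the rearrangement inequality gives $\tr\m P\m P^T\ge\sum_i\lambda_i/h_i^2$. Equality holds, in any order, for $\m P=\m H^{-1}\diag(\m\lambda)^{1/2}\m V$; see also \cite{PP}. So we may optimize over $\m V$ and over $\m\lambda\ge0$ with $\sum_i\lambda_i/h_i^2\le n$.

For every $\m S\succeq\m0$, the negative logarithm of (\ref{eq:post}) has Hessian between $\m S+(1-O(\eps))\m I$ and $\m S+(1+O(\eps))\m I$. By the Brascamp--Lieb and Cram\'er--Rao inequalities, the MMSE matrix lies between the inverses of these two matrices. The I-MMSE relationship then gives
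\[
2n\,\frac{\partial R_{X|Z}}{\partial\lambda_i}=\frac1{1+\lambda_i+O(\eps)} .
\]
For fixed $\m V$, a maximizer therefore uses all the power and has $\lambda_i=\max\{0,\,wh_i^2-1+O(\eps)\}$ for some water level $w$. The power constraint gives $w=7/4+O(\eps)$. So we may restrict $\m\lambda$ to a box of radius $O(\eps)$ around the point whose entries repeat $(6,\frac34,\frac34)$.

On this box Lemma~\ref{lem:exp} applies, and $\|\m A-\m A^*\|=O(\eps)$, where $\m A^*=\frac37\m I+\frac17\m G$ and $\m G\in\mathcal G$ is determined by $\m V$. Since $\beta$ is bounded and Lipschitz, $\Sigma(\m A)=\Sigma(\m A^*)+O(\eps)$. Let $v_0$ be the empirical variance of the $A_{ii}$. Then $\sqrt{v(\m A^*)}\le\sqrt{v_0}+O(\eps)$, where $v$ is taken with $p=4/7$. The first two terms of (\ref{eq:exp}) sum to at most $\Xi(\m\lambda)-c\eps^2v_0/2$, with equality if $v_0=0$, where
\[
\Xi(\m\lambda)=\frac1{2n}\sum_i\log(1+\lambda_i)+\chi\Big(\frac1n\sum_i\frac{\lambda_i}{1+\lambda_i}\Big).
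\]
The second term of $\Xi$ has Hessian of norm $O(\eps^2/n)$, so $\Xi$ is concave on the box for small $\eps$. Its maximum $\Xi^*$ on the box, under the power constraint, is thus attained with equal $\lambda_i$ on equal gains. Hence $\Xi^*$ does not depend on $n$ and is computable. At this maximizer $\m A$ is a linear combination of $\m I$ and $\m G$, so $v_0=0$ when $\m G$ has unit diagonal.

Put $\sigma=\eps^4/8$ and $R_0=H(Z)+\Xi^*$, and apply (\ref{eq:Sigma}) to $\m A^*$. As in the proof of Theorem~\ref{th:main}, a computable small $\eps$ gives (\ref{eq:reduce}) with $\delta/2$ in place of $\delta$ and $H(Z)+\sup R_{X|Z}$ in place of $C(\X)$. Every admissible precoder has $\tr\m S\le4n$, and $\m S\succeq\frac14\m I$ on the box. So Lemma~\ref{lem:label}, with $\alpha=1/4$ and accuracy $\sigma\delta/2$, completes the proof.
\end{proof}

For fixed $n$, the best rate is the maximum of a computable function over an explicit compact set, so it is computable. This gives the following consequence.

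\begin{corollary}
For the gains $(2,1,1)$ and either class of precoders, no computable function of $\X$ and $\delta$ bounds the block length needed to come within $\delta$ of the optimal rate.
\end{corollary}

\begin{thebibliography}{99}
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{PV} D. P. Palomar and S. Verd\'u, ``Gradient of mutual information in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{BPPS} R. Bustin, M. Payar\'o, D. P. Palomar, and S. Shamai, ``On MMSE properties and I-MMSE implications in parallel MIMO Gaussian channels,'' arXiv:1004.4490; extended version, arXiv:1203.5638.
\bibitem{LTV} A. Lozano, A. M. Tulino, and S. Verd\'u, ``Optimum power allocation for parallel Gaussian channels with arbitrary input distributions,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
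\bibitem{PRV} F. P\'erez-Cruz, M. R. D. Rodrigues, and S. Verd\'u, ``MIMO Gaussian channels with arbitrary inputs: Optimal precoding and power allocation,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{PP} M. Payar\'o and D. P. Palomar, ``On optimal precoding in linear vector Gaussian channels with arbitrary input distribution,'' arXiv:0904.4900.
\bibitem{TUK} K. Takeda, S. Uda, and Y. Kabashima, ``Analysis of CDMA systems that are characterized by eigenvalue spectrum,'' \emph{Europhys. Lett.}, vol. 76, 2006.
\bibitem{TCVS} A. M. Tulino, G. Caire, S. Verd\'u, and S. Shamai, ``Support recovery with sparsely sampled free random matrices,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{LFSW} Y. Li, Z. Fan, S. Sen, and Y. Wu, ``Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature,'' arXiv:2212.10624.
\bibitem{KT} K. Kitagawa and T. Tanaka, ``Optimization of sequences in CDMA systems: A statistical-mechanics approach,'' arXiv:0810.0154.
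\bibitem{LCHZ} L. Liu, Y. Chi, S. Huang, and Z. Zhang, ``Random multiplexing,'' arXiv:2512.24087.
\bibitem{HTK} A. Hatabu, K. Takeda, and Y. Kabashima, ``Statistical mechanical analysis of the Kronecker channel model for multiple-input multiple-output wireless communication,'' \emph{Phys. Rev. E}, vol. 80, 2009.
\bibitem{EP} D. Elkouss and D. P\'erez-Garc\'ia, ``Memory effects can make the transmission capability of a communication channel uncomputable,'' \emph{Nature Commun.}, vol. 9, 2018.
\bibitem{AZ} E. Abbe and L. Zheng, ``A coordinate system for Gaussian networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{Luo} C. Luo, ``Near-Gaussian counterexamples to the Ball--Nayar--Tkocz entropy concavity conjecture,'' arXiv:2609.11418.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
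\bibitem{Caf} L. A. Caffarelli, ``Monotonicity properties of optimal transportation and the FKG and related inequalities,'' \emph{Commun. Math. Phys.}, vol. 214, 2000. For the form used here, see S. Chewi and A.-A. Pooladian, ``An entropic generalization of Caffarelli's contraction theorem via covariance inequalities,'' \emph{C. R. Math.}, vol. 361, 2023.
\bibitem{BCLV} L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick, ``The Aldous--Lyons conjecture I: Subgroup tests,'' arXiv:2408.00110.
\bibitem{BCV} L. Bowen, M. Chapman, and T. Vidick, ``The Aldous--Lyons conjecture II: Undecidability,'' arXiv:2501.00173.
\bibitem{Price} R. Price, ``A useful theorem for nonlinear devices having Gaussian inputs,'' \emph{IRE Trans. Inf. Theory}, vol. 4, 1958.
\end{thebibliography}

\end{document}
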